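\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand*{\NW}{\mathcal{NW}}
\newcommand*{\OPT}{A^{\mathrm{OPT}}}
\newcommand*{\DEC}{A^{\mathrm{DEC}}}
\newcommand*{\LEV}{A^{\mathrm{LEV}}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\eu}{\mathrm{e}}

\begin{document}

\title{Decentralized Fair Division with a Constant-Factor Guarantee on the Nash Welfare Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralized Fair Division with a Constant-Factor Guarantee}
\institute{}
\maketitle

\begin{abstract}
Miller, Advani, Kanich, Zuck, and Kash study agents with additive valuations and untradable endowments who exchange indivisible goods in small random groups. Their main theorem bounds the approximation ratio of this process for logarithmic Nash welfare by $(x+x^3/3)/\ln(1+x)$, where $x$ is the largest ratio of an agent's value for all goods to her endowment. We determine the exact ratio of their process, and show that every rule that treats goods in isolation has an unbounded ratio. We then give each agent one integer counter. With high probability, the modified process stabilizes after polynomially many meetings, even if agents meet only in pairs. On every instance, its outcome approximates the optimal welfare gain over the endowments within a factor of $1.105(1+\eps)$, for any chosen $\eps>0$. If no single good is worth more than $\delta$ times an agent's endowment, the factor can be made $(1+\delta/7)(1+\eps)$. Under the normalization assumed in the original theorem, both bounds also hold for Nash welfare itself. Finally, for every $\delta$ we determine the best ratio attainable within our family of processes as $\eps\to0$. For unrestricted goods it lies between $1.1$ and $1.105$.
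\end{abstract}

\section{Introduction}

Communities often share goods through small meetings, with nobody in charge of the overall allocation. Miller \textit{et~al.}~\cite{miller} proposed a model of such \emph{decentralized} fair division that rests on three assumptions.
\begin{itemize}
\item \textit{Altruism.} Agents will hand over goods without being paid.
\item \textit{Local knowledge.} Each agent $i$ has an endowment $e_i$ of untradable utility, which the agents she meets can observe.
\item \textit{Local computational constraints.} A meeting settles each good by a simple comparison.
\end{itemize}
In their process, a meeting gives each good $g$ to the participant with the largest ratio $v_i(g)/e_i$. Let $\DEC$ be the limiting allocation, and let $\OPT$ maximize the Nash welfare $\NW(A)=\sum_i\ln(e_i+v_i(A_i))$. Their main result~\cite[Theorem~1]{miller} is that if $\sum_i\ln e_i\ge0$, then
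\begin{equation}\label{eq:old}
z\cdot\NW(\DEC)\ge\NW(\OPT),\qquad z=\frac{x+x^3/3}{\ln(1+x)},\qquad x=\max_i\frac{v_i(G)}{e_i},
\end{equation}
where $G$ is the set of all goods.

This guarantees $90\%$ of the optimum only when every endowment is worth about five times all the goods together. The parameter $x$ counts goods that the agent never receives, so the bound deteriorates as the community acquires more goods. We show that a process meeting the same three assumptions guarantees $90\%$ of the optimum for every $x$.

\subsection{Overview of our Model and Contributions}

We keep the instances, the objective, and the random meetings of~\cite{miller}. Our upper bounds are proved for the \emph{gain} in Nash welfare over the endowments. They need no normalization, and they imply the same bounds for $\NW$ whenever $\sum_i\ln e_i\ge0$.

We first show that with $n$ agents the best possible constant in~\eqref{eq:old} is $n\ln(1+x/n)/\ln(1+x)$ (Theorem~\ref{thm:dec}). A constant guarantee therefore requires a different rule. In fact, every rule that treats goods in isolation, even a randomized one, has ratio $\Omega(\sqrt{x/\ln x})$ (Example~\ref{ex:memoryless}).

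Our rule lets each agent keep a counter. She raises it when her bundle would be large even without its best good, and a higher counter weakens her claims at meetings. Our main result (Theorem~\ref{thm:main}) is that the resulting allocation $\LEV$ satisfies~\eqref{eq:old} with $z$ replaced by
\[
(1+\eps)\cdot\min\Bigl\{1.105,\ 1+\frac{\delta}{7}\Bigr\},
\]
where $\eps>0$ is a step size and $\delta$ is any known upper bound on the ratios $v_i(g)/e_i$. One may take $\delta\le x$, so for small enough $\eps$ this improves on $z$ at every $x>0$. With high probability, polynomially many meetings suffice to reach $\LEV$ (Proposition~\ref{prop:convergence}).

We also determine exactly the best ratio that any choice of threshold for raising the counter can give as $\eps\to0$ (Theorem~\ref{thm:optimal}). Our explicit constant $1.105$ is within $0.005$ of it. Lastly, no polynomial-time algorithm has an error term of smaller order than $\delta$ unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:hard}).

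\subsection{Related Work}

Maximizing the gain is a submodular welfare problem. Local search therefore gives a factor of $2$~\cite{fnw}, and Vondr\'ak's algorithm gives $\eu/(\eu-1)\approx1.58$~\cite{vondrak}. The curvature-dependent bound of Sviridenko \textit{et~al.}~\cite{svw} is $1+x/\eu+O(x^2)$ in the worst case for small $x$. The closest result is due to Kell and Sun~\cite{ks}, whose primal-dual algorithm approximates a sum of concave functions of additive utilities to within their \emph{local curvature}. In our setting, with $\delta=\max_{i,g}v_i(g)/e_i$, that quantity is at least $\delta/\ln(1+\delta)$. This is $1+\delta/2+O(\delta^2)$ for small goods and is unbounded for large ones. Our guarantee improves on these worst-case bounds, including those obtained by centralized algorithms.

A separate literature approximates the geometric mean of utilities. The factor $\eu^{1/\eu}$ of Barman \textit{et~al.}~\cite{bkv} was extended to weighted agents by Feng and Li~\cite{fl}, and improved for unweighted agents by Viswanathan~\cite{vis}. On the logarithmic scale such bounds allow an additive loss proportional to $n$. They are incomparable with multiplicative bounds such as~\eqref{eq:old}.

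\paragraph{Our process as an extension of the literature.}
We combine two existing ideas. Letting oversupplied agents lower their bids, while checking that the loss of one good does not leave them undersupplied, is the method of Chakrabarty and Goel~\cite{cg} and of Kell and Sun~\cite{ks}. Their bids are linear in the value of a good. Ours are not: they come from the water-filling relaxation of Feng, Hu, and Li~\cite[Section~3]{fhl}, shifted to account for endowments. Those authors solve their relaxation centrally and round it. The shape of our worst-case instances, with large goods on top of evenly spread small ones, also appears in~\cite{bkv,fhl}. Our contributions are the exchange process, its multiplicative guarantee, and the matching lower bound.

Ramezani and Endriss~\cite{re} showed that exchanges that each increase Nash welfare may have to involve all agents in order to reach an optimum. Like~\cite{miller}, we allow individual exchanges to decrease welfare. Example~\ref{ex:pairs} shows why this matters for approximation too.

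\section{Model and Problem Setup}\label{sec:model}

An instance has agents $N=\{1,\dots,n\}$ with $n\ge2$, goods $G=\{g_1,\dots,g_m\}$, nonnegative additive valuations $v_i$, and endowments $e_i>0$. An allocation $A=(A_1,\dots,A_n)$ partitions $G$. We write $w_i=v_i/e_i$ for the normalized valuations, and assume that $x=\max_i w_i(G)$ is positive. For $\delta\in(0,\infty]$, an instance is \emph{$\delta$-bounded} if $w_i(g)\le\delta$ for all $i$ and $g$. We write $t_+=\max\{t,0\}$.

\begin{definition}[Gain]
The gain of an allocation $A$ is
\[
\Delta(A)=\NW(A)-\sum_{i\in N}\ln e_i=\sum_{i\in N}\ln\bigl(1+w_i(A_i)\bigr).
\]
\end{definition}

For $r\ge1$ and $\sum_i\ln e_i\ge0$, we have
\begin{equation}\label{eq:transfer}
r\cdot\Delta(A)\ge\Delta(\OPT)\implies r\cdot\NW(A)\ge\NW(\OPT).
\end{equation}
All our lower bounds use unit endowments, for which $\Delta=\NW$.

\subsection{Decentralized Allocation with Levels}

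A \emph{decentralized solution} $\DEC$ in the sense of~\cite{miller} assigns each good $g$ to an agent maximizing $w_i(g)$, or equivalently $\ln(1+w_i(g))$. We generalize this comparison. The \emph{score} of a value $b\ge0$ at \emph{level} $\ell\ge1$ is
\[
q_\ell(b)=\int_0^b\frac{dt}{\max\{\ell,1+t\}}
=\frac{\min\{b,\ell-1\}}{\ell}+\ln\frac{\max\{\ell,1+b\}}{\ell}.
\]
An agent at level $\ell$ thus prices each additional unit of value as if her utility were already at least $\ell e_i$. At level $1$ the score is $\ln(1+b)$.

The integral shows that $q_\ell$ is concave, vanishes at $0$, and has slope at most $1/\ell$. It also shows that $q_\ell(b)$ is strictly decreasing in $\ell$ for $b>0$, and that
\begin{equation}\label{eq:scale}
q_\ell(b)\le(1+\eps)\,q_{(1+\eps)\ell}(b).
\end{equation}

Fix $\eps\in(0,1]$ and put $L(c)=(1+\eps)^{\lfloor c/m\rfloor}$. Agent $i$ keeps an integer \emph{counter} $c_i$, initially $0$. Her level for good $g_j$ is $L(c_i+j-1)$, and her score for $g_j$ is the score of $w_i(g_j)$ at that level. The offset $j-1$ ensures that \emph{increasing a counter by one changes the level of exactly one good}.

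\begin{definition}[Targets and overloaded agents]
A \emph{target} is a continuous nondecreasing function $\tau\colon[0,\infty)\to[0,\infty)$ with $\tau(0)=0$. The \emph{residual} of a bundle $S$ for agent $i$ is $s_i(S)=w_i(S)-\max_{g\in S}w_i(g)$, with $s_i(\varnothing)=0$. Agent $i$, holding $A_i$, is \emph{overloaded} if
\[
L(c_i)<1+\tau\bigl(s_i(A_i)\bigr).
\]
\end{definition}

The residual is monotone under inclusion of bundles. Our main example of a target is $\tau(s)=2s$. Algorithm~\ref{alg:round} gives one round of the process, which may start from any allocation.

\begin{algorithm}
\caption{One round of exchange with levels}\label{alg:round}
\begin{algorithmic}
\Require Allocation $A$, counters $c$, group size $k\in\{2,\dots,n\}$, review probability $\beta$
\State Draw a uniformly random group $T\subseteq N$ of size $k$
\For{each good $g$ held by a member of $T$}
  \State Give $g$ to the member of $T$ with the highest score for $g$ (lowest index on ties)
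\EndFor
\State With probability $\beta$, hold a \emph{review}: draw $i\in T$ uniformly, and set $c_i\gets c_i+1$ if $i$ is overloaded
\end{algorithmic}
\end{algorithm}

For $\beta=0$ this is the process of~\cite{miller}. For any $\beta$, each good is still settled by comparing one number per participant, and a review uses only the reviewer's own bundle and counter.

As in~\cite{miller}, we analyze the process through its equilibrium. For a counter vector $c$, let $A(c)$ give each good to its highest scorer in $N$, with ties going to the lowest index. A \emph{run} starts at $c=0$. At each step it picks a nonempty set of agents who are overloaded in $A(c)$ and increases each of their counters by one. It ends when nobody is overloaded.

\begin{proposition}\label{prop:run}
Every run makes at most $C=nm\lceil\log_{1+\eps}(1+\tau(x))\rceil$ increments, and all runs end at the same vector $c^*$.
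\end{proposition}
\begin{proof}
An agent whose counter equals $C/n$ has $L(c_i)\ge1+\tau(x)$ and cannot be overloaded. This gives the bound.

Let $c^*$ be the end of some run, and suppose that $c\le c^*$ coordinatewise and $c_i=c_i^*$. Agent $i$ has the same scores at $c$ and $c^*$, while the other agents' scores are weakly higher at $c$. So $A_i(c)\subseteq A_i(c^*)$, and $i$ is not overloaded at $c$. By induction, every run stays weakly below $c^*$. Applying this to two runs in both directions shows that their ends agree.\qed
\end{proof}

We call $\LEV=A(c^*)$ the \emph{leveled solution}. It depends only on the instance, $\tau$, and $\eps$.

\begin{proposition}\label{prop:convergence}
Let $\zeta\in(0,1)$. For a suitable $\beta$, from any initial allocation and for any group size, with probability at least $1-\zeta$ Algorithm~\ref{alg:round} reaches $\LEV$ within a number of rounds polynomial in $n$, $m$, $1/\eps$, $1/\zeta$, and $\ln(2+\tau(x))$, and stays there forever.
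\end{proposition}

Appendix~\ref{app:convergence} gives the proof and an explicit value of $\beta$. Choosing $\beta$ requires only upper bounds on the listed parameters.

\section{Social Welfare Trade-offs}\label{sec:welfare}

We begin with two examples that rule out simpler ways of obtaining our guarantee. Call a rule \emph{memoryless} if the distribution of the recipient of each good $g$ depends only on $g$, the endowments, and the values $(v_i(g))_{i\in N}$.

\begin{example}[Every memoryless rule has an unbounded ratio]\label{ex:memoryless}
Take an integer $x\ge2$ and let $d=\lceil\sqrt{x/\ln x}\,\rceil$. There are $x$ goods and $x+d$ agents with unit endowments. Of these agents, $d$ value every good at $1$. Each good also has one \emph{specialist}, who values it at $1$ and values nothing else. The optimum is at least $x\ln2$.

Assign these roles by a uniformly random permutation of the agents. Given the set of $d+1$ agents who value $g$, its specialist is uniform in that set. A memoryless rule therefore gives $g$ to its specialist with probability at most $1/(d+1)$. Its expected welfare is at most
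\[
\frac{x\ln2}{d+1}+d\ln(1+x)=O(\sqrt{x\ln x}).
\]
For some assignment of roles, its ratio is thus $\Omega(\sqrt{x/\ln x})$.
\end{example}

\begin{example}[Welfare-improving exchange in pairs can lose a factor of two]\label{ex:pairs}
Three agents with unit endowments value two goods at $(M,M)$, $(M-1,0)$, and $(0,2)$, where $M\ge4$. Give $g_1$ to agent~1 and $g_2$ to agent~3, for a welfare of $\ln(3(M+1))$. Every redistribution between two agents strictly decreases welfare. Giving $g_1$ to agent~2 and $g_2$ to agent~1, however, yields $\ln(M(M+1))$. The ratio tends to $2$ as $M$ grows.
\end{example}

\subsection{The Exact Guarantee of the Decentralized Solution}

Let $R_n(t)=n\ln(1+t/n)/\ln(1+t)$. Note that $R_n(x)<x/\ln(1+x)<z$.

\begin{theorem}\label{thm:dec}
Every instance satisfies $R_n(x)\cdot\Delta(\DEC)\ge\Delta(\OPT)$. For every $n$ and $x$, the constant is best possible, even with unit endowments.
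\end{theorem}
\begin{proof}
Let $y_i=w_i(\DEC_i)\le x$ and $Y=\sum_iy_i$. Since $\DEC$ maximizes $\sum_iw_i(A_i)$, Jensen's inequality gives $\Delta(\OPT)\le n\ln(1+Y/n)$.

If $Y\ge x$, concavity gives both $\Delta(\DEC)\ge(Y/x)\ln(1+x)$ and $\ln(1+Y/n)\le(Y/x)\ln(1+x/n)$, and the bound follows. If $Y\le x$, then $\Delta(\DEC)\ge\ln(1+Y)$, so the ratio is at most $R_n(Y)$. Now $R_n(t)$ is the average over $u\in[0,t]$ of the increasing function $(1+u)/(1+u/n)$, with weight $1/(1+u)$. Hence $R_n(Y)\le R_n(x)$.

For tightness we adapt~\cite[Example~1]{miller}. Take $n$ goods, each worth $x/n$ to agent~1 and $\theta x/n$ to everyone else, where $\theta<1$. Agent~1 receives all of them in $\DEC$. Comparing with one good per agent gives a ratio tending to $R_n(x)$ as $\theta\to1$.\qed
\end{proof}

\subsection{Welfare Guarantees for the Leveled Solution}

The final scores give an upper bound on the optimum, and we will charge this bound to the agents one at a time. For $\ell\ge1$ and $s,b\ge0$, define
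\[
\alpha(\ell)=\ln\ell-1+\frac1\ell=\int_0^{\ell-1}\Bigl(\frac1{1+t}-\frac1\ell\Bigr)dt\ \ge0,
\qquad
\Phi_\ell(s,b)=\alpha(\ell)+\frac s\ell+q_\ell(b).
\]

\begin{proposition}\label{prop:bundle}
For every agent $i$, bundle $S$, level $\ell\ge1$, and $\sigma\in[s_i(S),w_i(S)]$,
\[
\ln\bigl(1+w_i(S)\bigr)\ \le\ \alpha(\ell)+\sum_{g\in S}q_\ell\bigl(w_i(g)\bigr)\ \le\ \Phi_\ell\bigl(\sigma,\,w_i(S)-\sigma\bigr).
\]
\end{proposition}
\begin{proof}
For every $y\ge0$,
\begin{equation}\label{eq:tangent}
\ln(1+y)-q_\ell(y)=\int_0^{\min\{y,\ell-1\}}\Bigl(\frac1{1+t}-\frac1\ell\Bigr)dt\le\alpha(\ell),
\end{equation}
with equality when $y\ge\ell-1$. Take $y=w_i(S)$. The first inequality follows because $q_\ell$ is subadditive.

For the second, let $s=s_i(S)$. The best good in $S$ scores $q_\ell(y-s)$, and the other goods score at most $s/\ell$ in total. Since $q_\ell$ has slope at most $1/\ell$, we have $s/\ell+q_\ell(y-s)\le\sigma/\ell+q_\ell(y-\sigma)$.\qed
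\end{proof}

Counters never decrease, so an agent might seem at risk of ending with a high level and a poor bundle. The next proposition rules this out.

\begin{proposition}\label{prop:levels}
For each agent $i$ there is $\sigma_i\in[s_i(\LEV_i),\,w_i(\LEV_i)]$ such that, with $\lambda_i=1+\tau(\sigma_i)$, all of her levels at $c^*$ lie in $[\lambda_i,(1+\eps)\lambda_i]$.
\end{proposition}
\begin{proof}
Write $c=c_i^*$, $s=s_i(\LEV_i)$, and $y=w_i(\LEV_i)$, and set $\lambda_i=\min\{L(c),1+\tau(y)\}$. Agent $i$ is not overloaded, so $1+\tau(s)\le\lambda_i\le1+\tau(y)$. Continuity of $\tau$ provides $\sigma_i$. All her levels are at least $L(c)\ge\lambda_i$. If $c=0$, they all equal $1=\lambda_i$.

Otherwise, fix a run and let $S$ be her bundle just before her last increment. She was overloaded then, so $L(c-1)<1+\tau(s_i(S))$. From that moment on, her score changes for at most one good, and no other agent's score rises. She therefore keeps all but at most one good of $S$, and so $y\ge s_i(S)$. It follows that $L(c-1)\le\lambda_i$. Her highest level is $L(c+m-1)=(1+\eps)L(c-1)\le(1+\eps)\lambda_i$.\qed
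\end{proof}

These propositions reduce the analysis to an inequality in two real variables. Call a target $\tau$ \emph{$(\rho,\delta)$-safe} if
\[
\Phi_{1+\tau(s)}(s,b)\le\rho\ln(1+s+b)\qquad\text{for all real } s\ge0\text{ and }0\le b\le\delta.
\]
The following proposition is proved by elementary calculus in Appendix~\ref{app:safe}.

\begin{proposition}\label{prop:safe}
\textup{(a)} The target $\tau(s)=2s$ is $(1.105,\infty)$-safe.

\noindent\textup{(b)} For finite $\delta$, the target $\tau(s)=s+\sqrt{2\delta s/7}$ is $(1+\delta/7,\delta)$-safe.
\end{proposition}

We can now prove our main result.

\begin{theorem}\label{thm:main}
If $\tau$ is $(\rho,\delta)$-safe, then every $\delta$-bounded instance satisfies
\[
(1+\eps)\,\rho\cdot\Delta(\LEV)\ge\Delta(\OPT).
\]
In particular, this holds with $\rho=1.105$ on all instances when $\tau(s)=2s$, and with $\rho=1+\delta/7$ on $\delta$-bounded instances when $\tau(s)=s+\sqrt{2\delta s/7}$. If $\sum_i\ln e_i\ge0$, the same bounds hold with $\NW$ in place of $\Delta$.
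\end{theorem}
\begin{proof}
Take $\sigma_i$ and $\lambda_i$ from Proposition~\ref{prop:levels}, and let $y_i=w_i(\LEV_i)$. Let $p_g$ be the highest score for $g$ at $c^*$. By~\eqref{eq:scale} and the monotonicity of scores in the level,
\begin{align}
q_{\lambda_i}\bigl(w_i(g)\bigr)&\le(1+\eps)\,p_g&&\text{for all $i$ and $g$},\label{eq:p1}\\
p_g&\le q_{\lambda_i}\bigl(w_i(g)\bigr)&&\text{for all $i$ and $g\in\LEV_i$}.\label{eq:p2}
\end{align}
Apply the first inequality of Proposition~\ref{prop:bundle} to each $\OPT_i$ at level $\lambda_i$, and then use~\eqref{eq:p1}. This gives
\[
\Delta(\OPT)\le\sum_{i\in N}\alpha(\lambda_i)+(1+\eps)\sum_{g\in G}p_g.
\]
Now group the goods by their owners in $\LEV$. Using $\alpha\ge0$, then~\eqref{eq:p2}, and then the second inequality of Proposition~\ref{prop:bundle}, we obtain
\begin{align*}
\Delta(\OPT)&\le(1+\eps)\sum_{i\in N}\Bigl(\alpha(\lambda_i)+\sum_{g\in\LEV_i}q_{\lambda_i}\bigl(w_i(g)\bigr)\Bigr)\\
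&\le(1+\eps)\sum_{i\in N}\Phi_{1+\tau(\sigma_i)}(\sigma_i,\,y_i-\sigma_i).
\end{align*}
We have $0\le y_i-\sigma_i\le y_i-s_i(\LEV_i)\le\delta$. By safety, the $i$th term is at most $\rho\ln(1+y_i)$, which proves the first claim. The others follow from Proposition~\ref{prop:safe} and~\eqref{eq:transfer}.\qed
\end{proof}

With $\tau(s)=2s$ and $\eps=1/200$, the factor is below $10/9$. The leveled solution then obtains more than $90\%$ of the optimal gain on every instance. Moreover,
\[
z>\frac{x}{\ln(1+x)}\ge\sqrt{1+x}>\min\Bigl\{1.105,\ 1+\frac x7\Bigr\}\qquad\text{for all }x>0.
\]
Table~\ref{tab:bounds} compares the bounds when $\delta=x$, the case least favorable to ours.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcccc}
\toprule
$x$ & $0.2$ & $0.6$ & $1$ & $10$\\
\midrule
$\DEC$, the bound $z$ of~\cite{miller} & $1.112$ & $1.430$ & $1.924$ & $143.2$\\
$\DEC$, exact ratio as $n\to\infty$ & $1.097$ & $1.277$ & $1.443$ & $4.170$\\
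$\LEV$, Theorem~\ref{thm:main} as $\eps\to0$ & $1.029$ & $1.086$ & $1.105$ & $1.105$\\
\bottomrule
\end{tabular}
\caption{Approximation factors, rounded. Smaller is better.}\label{tab:bounds}
\end{table}

\subsection{The Best Possible Target}

We next show that the safety condition loses nothing: it yields the optimal ratio among all targets. Call a triple of positive reals $(s,b,h)$ \emph{admissible} if $b\le\delta$ and $s<h<s+b$. For such a triple, $p=(h-s)/\min\{b,h\}$ lies in $(0,1)$. Put
\begin{align*}
U&=(1-p)\ln(1+h)+p\ln\bigl(1+\max\{b,h\}\bigr),\\
V&=(1-p)\ln(1+s)+p\ln(1+s+b),
\end{align*}
and let $\rho^*(\delta)$ be the supremum of $U/V$ over admissible triples.

To interpret this, suppose that a fraction $p$ of the agents hold a good of value $b$, and that there are tiny goods worth $s$ per agent. The average gain is $V$ if the tiny goods are split equally. It is $U$ if they are used to bring everyone up to at least $h$.

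\begin{theorem}\label{thm:optimal}
Let $\delta\in(0,\infty]$.
\begin{enumerate}
\item[\textup{(a)}] For every $r<\rho^*(\delta)$ and all sufficiently small $\eps$, there is a $\delta$-bounded instance with unit endowments on which $r\cdot\NW(\LEV)<\NW(\OPT)$ for every target.
\item[\textup{(b)}] Some target is $(\rho^*(\delta),\delta)$-safe, and so achieves the factor $(1+\eps)\rho^*(\delta)$ on all $\delta$-bounded instances. It satisfies $\ln(1+\tau(x))\le1+1.105\ln(1+x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix an admissible triple with $U/V>r$. By perturbing $h$ we may assume that $p$ is rational. Fix $n$ with $pn$ an integer, and choose an integer $K$ with $a=s/K<\min\{\eps,b\}$. There are $pn$ large goods, each worth $b$ to everyone. Each agent also has $K$ \emph{home goods}, each worth $a$ to her and $a/(1+\eps)^2$ to everyone else.

Suppose that all counters are within $m$ of one another. Then any two agents' levels for a given good differ by a factor of at most $1+\eps$. An agent at level $\ell$ for one of her home goods scores at least $a/(\ell(1+a))$ for it. Every other agent scores at most $a/(\ell(1+\eps))$, which is smaller. So in $A(c)$ everyone holds her home goods.

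Consider the run in which all overloaded agents increment at every step. We claim that its counters stay within $m$ of one another. Assume that this holds at some step and that $c_i=c_j+m$. Agent $i$ has a strictly higher level than $j$ for every good, so she holds no large good. Hence $s_i(A_i(c))\le s_j(A_j(c))$, while $L(c_j)<L(c_i)$. If $i$ increments, then so does $j$. This proves the claim.

By Proposition~\ref{prop:run}, everyone holds her home goods in $\LEV$. By concavity, each large good adds at most $\ln(1+s+b)-\ln(1+s)$ to the welfare. So $\NW(\LEV)\le nV$.

For comparison, give the large goods to distinct agents. Give $\lfloor(h-b)_+/a\rfloor$ home goods to each of these agents and $\lfloor h/a\rfloor$ to each of the others, regardless of whose home goods they are. There are enough, since
\[
p(h-b)_++(1-p)h=h-p\min\{b,h\}=s.
\]
Allocate any remaining goods arbitrarily. As $\eps\to0$, the welfare of this allocation is at least $nU-o(1)$, which proves (a).

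\smallskip
(b) Let $\rho=\rho^*(\delta)$. Part (a) and Theorem~\ref{thm:main} give $\rho\le1.105$. An admissible triple with $b\le h$ has $h=s+pb$, so strict concavity gives $\rho>1$. For $0\le s\le h$, define
\[
F(s,h)=\Phi_{1+h}(s,0)-\rho\ln(1+s)=\ln(1+h)-\frac{h-s}{1+h}-\rho\ln(1+s).
\]
Its partial derivatives are
\[
\partial_hF=\frac{h-s}{(1+h)^2},\qquad\partial_sF=\frac1{1+h}-\frac\rho{1+s}<0.
\]
Also $F(s,s)=(1-\rho)\ln(1+s)$, and $F(s,h)\to\infty$ as $h\to\infty$. So $F(s,\cdot)$ has a unique zero $\tau(s)\ge s$, with $\tau(0)=0$ and $\tau(s)>s$ for $s>0$. Since $F$ is continuous, strictly increasing in $h$, and decreasing in $s$, the function $\tau$ is continuous and nondecreasing. The equation $F=0$ gives the stated growth bound.

To check safety, let $h=\tau(s)$ and $0\le b\le\delta$. If $s=0$, then $\Phi_1(0,b)=\ln(1+b)$ and there is nothing to prove. If $s+b\le h$, then $q_{1+h}(b)=b/(1+h)$, so
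\[
\Phi_{1+h}(s,b)-\rho\ln(1+s+b)=F(s+b,h)\le F(s,h)=0.
\]
In the remaining case $(s,b,h)$ is admissible. Using $p\min\{b,h\}=h-s$, we get
\begin{align*}
(1-p)\,\Phi_{1+h}(s,0)+p\,\Phi_{1+h}(s,b)&=\ln(1+h)-\frac{h-s}{1+h}+p\,q_{1+h}(b)\\
&=U\le\rho V.
\end{align*}
Since $\Phi_{1+h}(s,0)=\rho\ln(1+s)$ and $p>0$, it follows that $\Phi_{1+h}(s,b)\le\rho\ln(1+s+b)$.\qed
\end{proof}

\begin{corollary}
We have $1.1<\rho^*(\infty)\le1.105$. As $\delta\to0$, we have $1+\delta/8-O(\delta^2)\le\rho^*(\delta)\le1+\delta/7$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:optimal}(a). The triple $(1.2,10,2.4)$ has $p=1/2$ and $U/V=\ln37.4/\ln26.84>1.1008$. The triple $(\delta/2,\delta,\delta)$ has $p=1/2$ and
\[
\frac UV=\frac{2\ln(1+\delta)}{\ln(1+\delta/2)+\ln(1+3\delta/2)}=1+\frac\delta8+O(\delta^2).
\]
This gives the lower bounds.\qed
\end{proof}

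Theorem~\ref{thm:optimal} concerns only our family of processes. The linear order of the error, however, is unavoidable even for an efficient central planner who knows all endowments. Appendix~\ref{app:hard} derives this from a standard reduction.

\begin{proposition}\label{prop:hard}
There is a constant $\kappa>0$ such that, for every fixed rational $\delta\in(0,1]$, it is NP-hard to approximate the maximum Nash welfare within $1+\kappa\delta$ on instances with unit endowments and $x\le\delta$.
\end{proposition}

\section{Conclusion}

The dependence on $x$ in the guarantee of~\cite{miller} comes from treating each good in isolation. With one counter per agent, the same random meetings obtain more than $90\%$ of the optimal gain on every instance, and nearly all of it when individual goods are small.

Several questions remain. Our convergence bound is a polynomial of high degree, and we have not tried to optimize it. We have not shown that the envy guarantees of~\cite{miller} carry over to the leveled solution. Finally, processes outside our family may achieve a constant below $\rho^*(\infty)$.

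\appendix

\section{Convergence of the Exchange Process}\label{app:convergence}

We prove Proposition~\ref{prop:convergence}. The idea is that when reviews are rare, the goods reach their highest scorers between consecutive reviews, so the counters follow a run.

\begin{proof}
With $C$ as in Proposition~\ref{prop:run}, let
\[
\pi=\frac{k(k-1)}{n(n-1)},\qquad D=\Bigl\lceil n\ln\frac{3n(C+1)}{\zeta}\Bigr\rceil,\qquad H=(C+1)D,
\]
and take any $0<\beta\le\zeta\pi/(3mH)$. Call a review \emph{timely} if the allocation at that moment is $A(c)$ for the current counters $c$. Divide the first $H$ reviews into $C+1$ consecutive blocks of length $D$. Each of the following events fails with probability at most $\zeta/3$.

\smallskip\noindent\textit{1. The first $H$ reviews are timely.}
Scores are fixed between reviews. As in~\cite[Appendix~A]{miller}, the highest scorer for a good keeps it once she has it, and otherwise obtains it with probability $\pi$ in each round. Condition on the history up to the previous review, or on the initial state. The probability that the next review occurs $t$ rounds later and finds a given good misplaced is at most $\beta(1-\pi)^t$. Summing over $t\ge1$, the goods, and the reviews gives at most $Hm\beta/\pi\le\zeta/3$.

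\smallskip\noindent\textit{2. Every agent reviews in every block.}
The reviewers are independent and uniform on $N$. The failure probability is therefore at most $(C+1)\,n\,\eu^{-D/n}\le\zeta/3$.

\smallskip\noindent\textit{3. The first $H$ reviews occur within $3H/(\beta\zeta)$ rounds.}
They take $H/\beta$ rounds in expectation, so this follows from Markov's inequality.

\smallskip
Suppose that all three events hold. The increments made at the first $H$ reviews form an initial segment of a run, so there are at most $C$ of them. Some block therefore contains no increment. In that block, every agent is found not to be overloaded in the same allocation $A(c)$. Hence $c=c^*$ and the allocation is $\LEV$. No later meeting or review changes this state. For $\beta=\zeta\pi/(3mH)$, the number of rounds is at most $9mH^2/(\pi\zeta^2)$, which is polynomial in the stated parameters.\qed
\end{proof}

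\section{Proofs from Section~\ref{sec:welfare}}

\subsection{Proof of Proposition~\ref{prop:safe}}\label{app:safe}

\begin{proof}[part (a)]
Let $\eta=0.105$ and $\rho=1+\eta$. Fix $s\ge0$, put $\ell=1+2s$, and define
\[
\varphi(b)=\Phi_\ell(s,b)-\rho\ln(1+s+b).
\]
We must show that $\varphi\le0$ on $[0,\infty)$. The function $\varphi$ is continuously differentiable, is strictly convex on $[0,2s]$, and tends to $-\infty$. Its maximum is therefore attained either at $0$ or at a positive stationary point $b\ge2s$.

In both cases we use the function
\[
\chi(s)=\frac{s}{(1+2s)^2}-\eta.
\]
Its zeros are $3/14$ and $7/6$. It is positive between them and negative elsewhere on $[0,\infty)$.

\smallskip\noindent\textit{1. The point $b=0$.}
Here $\varphi(0)$ equals
\[
P(s)=\ln(1+2s)-\frac{s}{1+2s}-\rho\ln(1+s),
\]
and $P'(s)=\chi(s)/(1+s)$. So $P$ is maximized at $0$ or at $7/6$. We have $P(0)=0$ and
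\[
P(7/6)=\ln\frac{20}{13}-0.35-0.105\ln\frac{13}{6}<0.4308-0.35-0.105\cdot0.773<0.
\]

\smallskip\noindent\textit{2. A stationary point $b\ge2s$.}
By the equality case of~\eqref{eq:tangent}, $\Phi_\ell(s,b)=s/\ell+\ln(1+b)$ in this range. Stationarity means that $1+s+b=\rho(1+b)$, or $1+b=s/\eta$. In particular $s\ge\eta$. Since $\rho\ln\rho\ge\eta$,
\[
\varphi(b)=\frac{s}{1+2s}-\eta\ln\frac s\eta-\rho\ln\rho\ \le\ Q(s):=\frac{s}{1+2s}-\eta\ln\frac s\eta-\eta.
\]
Now $Q'(s)=\chi(s)/s$, so on $[\eta,\infty)$ the function $Q$ is maximized at $\eta$ or at $7/6$. We have $Q(\eta)=\eta/(1+2\eta)-\eta<0$ and
\[
Q(7/6)=0.35-0.105\Bigl(1+\ln\frac{100}{9}\Bigr)<0.35-0.105\cdot3.4<0.
\]
So $\varphi\le0$ in both cases.\qed
\end{proof}

\begin{proof}[part (b)]
Let $\eta=\delta/7$. Fix $s\ge0$ and $b\in[0,\delta]$, and put
\[
d=\sqrt{2\eta s},\qquad h=s+d=\tau(s),\qquad y=s+b.
\]
We must show that $E=\Phi_{1+h}(s,b)-\ln(1+y)$ is at most $\eta\ln(1+y)$.

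\smallskip\noindent\textit{1. The case $y\le h$.}
Here $\Phi_{1+h}(s,b)=\alpha(1+h)+y/(1+h)$ and $h-y\le d$. So
\[
E=\int_y^h\frac{h-t}{(1+t)(1+h)}\,dt\le\frac{d^2}{2(1+y)}\le\frac{\eta y}{1+y}\le\eta\ln(1+y).
\]

\smallskip\noindent\textit{2. The case $y>h$.}
By~\eqref{eq:tangent}, $\ln(1+y)=\alpha(1+h)+q_{1+h}(y)$. Hence
\[
E=\frac{s}{1+h}-\bigl(q_{1+h}(y)-q_{1+h}(b)\bigr)=\int_b^y\frac{(t-h)_+}{(1+t)(1+h)}\,dt.
\]
On $[0,y]$, the function $(t-h)_+\mathbf 1[t\ge b]$ is nondecreasing and $1/(1+t)$ is decreasing. Dropping the factor $1/(1+h)$ and applying Chebyshev's integral inequality gives
\[
E\le\frac Jy\ln(1+y),\qquad\text{where } J=\int_b^y(t-h)_+\,dt.
\]
It remains to prove $J/y\le\delta/7$. We can write $J/y=\int_0^s\bigl(1-(u+h)/y\bigr)_+\,du$, which is nondecreasing in $y$ for fixed $s$ and $h$. So we may assume $b=\delta$. The inequality is homogeneous in $(s,d,\delta)$, so we may also assume $\delta=1$. Then $s=7d^2/2$, and the claim is that $7J\le1+s$.

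If $h\ge1$, then $d\ge5/14$, since otherwise $h=7d^2/2+d<1$. Therefore
\[
7J=\tfrac72(1-d)_+^2\le\tfrac72-7d+s\le1+s.
\]
If $h<1$, then $J=s(1-s/2-d)$, and
\begin{align*}
1+s-7J&=1-21d^2+\tfrac{49}{2}d^3+\tfrac{343}{8}d^4\\
&=(1-3d)^2(1+6d)+d^2\Bigl(6-\tfrac{59}{2}d+\tfrac{343}{8}d^2\Bigr).
\end{align*}
The last quadratic has discriminant $870.25-1029<0$, so the expression is nonnegative.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We use the reduction that Azar \textit{et~al.}~\cite{aerw} applied to load balancing. An instance of three-dimensional matching is a set of triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=t$. Petrank~\cite{petrank} proved that there are constants $B$ and $\gamma>0$ for which the following problem is NP-hard. Given an instance in which every element lies in at most $B$ triples, distinguish the case where $t$ disjoint triples exist from the case where no more than $(1-\gamma)t$ do. We may assume that every element lies in some triple.

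\begin{proof}
Let $a=\delta/(2B)$. Create one agent with unit endowment for each triple, so that $n\le Bt$. Each element of $Y\cup Z$ is a good, worth $a$ to the triples containing it. For each $\xi\in X$ lying in $d_\xi$ triples, add $d_\xi-1$ dummy goods, each worth $2a$ to those triples. All other values are $0$.

Every agent values $G$ at most $2aB=\delta$. In any allocation, the values $y_i=v_i(A_i)$ sum to at most $2at+2a(n-t)=2an$. If $t$ disjoint triples exist, give them their element goods and give each other agent a dummy good that she values. The welfare is then $n\ln(1+2a)$.

Suppose instead that no more than $(1-\gamma)t$ triples are disjoint, and consider any allocation. For each $\xi\in X$, choose a triple containing $\xi$ that holds none of the dummy goods of $\xi$. The chosen triples with value $2a$ hold both of their element goods, so they are disjoint. At least $\gamma t$ agents therefore have $y_i\le a$. For $y\in[0,1]$, Taylor's theorem gives
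\[
\ln(1+y)\le\ln(1+2a)+\frac{y-2a}{1+2a}-\frac{(y-2a)^2}{8}.
\]
Summing over the agents and using $n\ln(1+2a)\le2aBt$, we obtain
\[
\NW(A)\le n\ln(1+2a)-\frac{\gamma ta^2}{8}\le\Bigl(1-\frac{\gamma\delta}{32B^2}\Bigr)\,n\ln(1+2a).
\]
So with $\kappa=\gamma/(32B^2)$, an approximation within $1+\kappa\delta$ distinguishes the two cases.\qed
\end{proof}

\end{document}
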